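\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Optimal Ordering of Learning Rates\\ for an Unknown Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\begin{abstract}
On a quadratic objective, the order of the learning rates does not affect the last iterate of gradient descent.
It can, however, change the intermediate iterates and the effect of noise by exponential factors.
Good orders have long been known for Chebyshev step sizes on a given spectral interval.
We determine what is possible for arbitrary step sizes when nothing is known about the spectrum.
Any $T$ step sizes of magnitude at most $T$ can be ordered so that, in every eigendirection, every run of consecutive steps
attains the average rate of the whole schedule, measured at spectral resolution $1/T$, up to a factor $T^{O(\log\log\log T)}$.
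The exponent is sharp up to a constant, so no polynomial bound exists.
As a consequence, every momentum or Krylov polynomial can be replaced by one memoryless cyclic schedule
that keeps its rate on all spectra at once and tolerates perturbations of nearly inverse polynomial size.
\end{abstract}

\section{Introduction and Main Results}

Learning rate schedules that mix short and long steps are used in deep learning \cite{Smith}, and they provably accelerate gradient descent without momentum \cite{Young, AGZ, Oymak, AP}.
Their analysis on quadratics usually concerns a completed schedule, whose effect does not depend on the order of the steps.
The order decides what happens before completion, and how much an error made along the way is amplified.
The problem of choosing it goes back to Young \cite{Young}. It was solved for Chebyshev step sizes by Lebedev and Finogenov \cite{LF},
and Agarwal, Goel and Zhang \cite{AGZ} developed their solution into a theory of noise-stable learning rate schedules.
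That theory needs special step sizes and a known interval containing the spectrum of the Hessian.
We remove both requirements and find the exact order of the resulting loss.

\bigskip

\noindent {\bf Notation and Concepts}

\medskip

\noindent {\bf Schedules and Residual Polynomials.}

\medskip

Let $f(x)=\frac12 (x-x^*)^{\top} M (x-x^*)$, where $M$ is symmetric with eigenvalues in $[0,1]$.
Gradient descent with step sizes $\eta_1,\ldots,\eta_T$ and perturbations $\xi_t$ is the iteration
\begin{equation}\label{gd}
x_t = x_{t-1}-\eta_t \nabla f(x_{t-1})+\xi_t .
\end{equation}
With $p_{s,t}(\lambda)=\prod_{k=s+1}^{t}(1-\eta_k\lambda)$, its error is
\begin{equation}\label{unroll}
x_t-x^* = p_{0,t}(M)(x_0-x^*)+\sum_{s=1}^t p_{s,t}(M)\,\xi_s .
\end{equation}
We call $p=p_{0,T}$ the residual polynomial of the schedule.
More generally, a method whose iterates stay in $x_0$ plus the span of the past gradients has error $q(M)(x_0-x^*)$ after $T$ gradient calls,
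for a polynomial $q$ of degree at most $T$ with $q(0)=1$. This covers momentum, iterate averaging and, on a given instance, conjugate gradients.

\medskip

\noindent {\bf Transient Constants.}

\medskip

Fix a resolution $0<\delta\le 1/2$. The average rate of the schedule near an eigenvalue $\lambda$ is
$$\rho_\delta(\lambda)=\max_{\mu\in[\lambda-\delta,\lambda+\delta]}|p(\mu)|^{1/T}.$$
It does not depend on the order. The \emph{transient constant} $G_\delta$ of an ordered schedule is the least $G$ such that
$$|p_{s,t}(\lambda)|\le G\,\rho_\delta(\lambda)^{t-s}\qquad \hbox{for all } 0\le s\le t\le T \hbox{ and all } \lambda\in[0,1].$$
Equivalently, for \emph{every} Hessian $M$ we have $\|p_{s,t}(M)\|\le G_\delta\,\rho^{t-s}$, where $\rho$ is the maximum of $\rho_\delta$ on the spectrum of $M$.
Thus $G_\delta$ converts the asymptotic rate of a cyclic schedule into a bound valid at all times.
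Some positive resolution is needed, because at a simple zero of $p$ all factors but one are nonzero.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, $a\lesssim b$ means $a\le Cb$,
$\osc$ means supremum minus infimum, and
$$h=16+\log (T/\delta).$$

\bigskip

\noindent {\bf Mathematical Theory of Step Size Ordering}

\medskip

Our first result says that the memory of a first-order method can be traded for a stable schedule, whatever the spectrum is.

\medskip

\noindent {\bf Theorem A.}
Let $q$ be a polynomial of degree at most $T$ with $q(0)=1$. There are step sizes $\eta_1,\ldots,\eta_T\in[1/2,1/\delta]$, depending only on $q$, $T$ and $\delta$, with the following property.
Let $M$ be any Hessian with eigenvalues in $[2\delta,1]$, and let $\rho$ be the maximum of $|q(\mu)|^{1/T}$ over the real $\mu$ within distance $\delta$ of an eigenvalue.
If the step sizes are repeated cyclically in (\ref{gd}), then for all $t\ge0$,
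$$\|x_t-x^*\|\le \Gamma\Big(\rho^{t}\|x_0-x^*\|+\sum_{s=1}^t\rho^{t-s}\|\xi_s\|\Big),\qquad \Gamma=e^{Ch\log\log h}.$$

\medskip

Nothing is assumed about $q$ away from the eigenvalues, where polynomials adapted to outliers or clusters can be exponentially large.
The bound also applies locally beyond quadratics. Suppose that $f$ has an $L$-Lipschitz Hessian, equal to $M$ at a minimizer $x^*$, and that $\rho<1$.
The nonlinearity is then a perturbation with $\|\xi_t\|\le \frac{L}{2\delta}\|x_{t-1}-x^*\|^2$.
Induction on $t$ gives $\|x_t-x^*\|\le2\Gamma\rho^t\|x_0-x^*\|$ whenever $\|x_0-x^*\|\le\delta\rho(1-\rho)/(2L\Gamma^2)$.

Our second and main result determines the best transient constant that reordering can guarantee.

\medskip

\noindent {\bf Theorem B.}
(i) Any $T$ nonzero real or complex step sizes of modulus at most $1/\delta$ have an order with
$$G_\delta\le e^{Ch\log\log h}.$$
(ii) For every sufficiently large $T$ there are $T$ step sizes in $[1,2]$ for which every order has
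$$G_{1/T}\ge T^{\,c\log\log\log T}.$$

\medskip

At $\delta=1/T$ the two parts match, and the worst case is $T^{\Theta(\log\log\log T)}$.
The upper bound comes from the following factorization theorem, which says that all partial products can be kept close to the corresponding fractional powers of the full product.

\medskip

\noindent {\bf Theorem C.}
Any complex numbers $z_1,\ldots,z_T$ with imaginary parts at least $\delta$ can be ordered so that, for all $k\le T$ and all $\lambda\in[0,1]$,
$$\Big|\sum_{j=1}^{k}\log\Big|1-\frac{\lambda}{z_j}\Big|-\frac kT\sum_{j=1}^{T}\log\Big|1-\frac{\lambda}{z_j}\Big|\Big|\le Ch\log\log h .$$
A randomized procedure finds such an order with probability at least $1-1/T$, using a number of operations polynomial in $T$ and $h$.

\bigskip

\noindent{\bf Discussion}

\medskip

One line of earlier work treats step sizes designed for a known spectral set.
The fractal order of Lebedev and Finogenov \cite{LF} rests on the composition identity for Chebyshev polynomials.
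Agarwal, Goel and Zhang \cite{AGZ} bounded all its partial products on the design interval, and deduced noise amplification polynomial in the condition number.
For those step sizes their bounds are sharper than ours.
Reichel \cite{Reichel} drew step sizes from Leja points of a given set.
Schedules and momentum methods have also been tuned to two spectral clusters \cite{Oymak, Goujaud} and to a spectral density \cite{PS}.
Theorem A applies to the residual polynomials of all these methods.
It also applies to the polynomial that is smallest on the $\delta$-neighborhood of a given spectrum.
Polynomials of this kind govern conjugate gradients in finite precision \cite{Greenbaum}, and Theorem A attains their rate without memory at a loss of $O(h\log\log h)$ bits of accuracy.
The polynomial must be supplied in advance; we do not construct an adaptive method.

A second line treats prescribed step sizes.
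The greedy Leja order is widely used \cite{CR}, but we know of no comparable worst-case bound for it.
Random step sizes attain the average rate asymptotically \cite{AP}. A random order, however, fluctuates by a factor $e^{c\sqrt T}$ already when two step sizes occur equally often.
The recent preprint \cite{Sample} orders long steps to control the stochastic error of the last iterate, and notes that intermediate products can remain large.
For real step sizes, a routine use of a low-discrepancy order and Koksma's inequality gives $O(h^2)$ in the exponent.
The closest lower bound known to us is Beck's theorem \cite{Beck} that, for zeros on the unit circle, some partial product has maximum modulus at least $T^c$.
Theorem B(ii) shows that a polynomial factor is not enough when every eigenvalue must keep its own rate.
It makes no claim about the weaker requirement of one common rate on a spectral set fixed beforehand.

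Several ingredients of the proofs are borrowed.
Factoring a polynomial to replace one long operation by many short ones is classical for step sizes \cite{Young}, and Zhou \cite{Zhou} uses it to realize long filters by deep convolutional networks.
Our random order combines a recursive randomization, as in scrambled nets \cite{Owen}, with Knuth's two-way rounding \cite{Knuth} and a heavy path decomposition \cite{ST}.
Lemma 1 is an averaged form of Schmidt's theorem \cite{Schmidt, TW}, proved with the Riesz product of Hal\'asz \cite{Halasz}.
The new parts are the tree and classes used for Theorem C, and the construction that accumulates Schmidt's loss for Theorem B(ii).

The three logarithms have the same origin in both proofs. The spectrum has about $\log T$ dyadic scales.
Their depths fall into about $\log\log T$ groups of comparable size, which define as many nested sets of step sizes.
Keeping that many nested sets balanced at all times costs one more logarithm.

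\bigskip

\noindent{\bf Methods}

\medskip

Theorem A is a consequence of Theorem B(i). Write $q(\mu)=\prod_{k=1}^T(1-\zeta_k\mu)$ with $\zeta_k\in\mathbb C$, and let $\eta_k$ be the point of $[1/2,1/\delta]$ nearest to $\mathrm{Re}\,\zeta_k$.
Then $|1-\eta_k\mu|\le|1-\zeta_k\mu|$ for $\mu\in[\delta,2]$, so $\rho_\delta\le\rho$ on the spectrum of $M$.
Order the $\eta_k$ by Theorem B(i). A run of $n$ steps of the cyclic schedule consists of full periods and at most two partial ones,
so its product has norm at most $G_\delta^2\rho^n$. Now apply (\ref{unroll}).

\bigskip

\noindent{\bf Proof of Theorem B(i).}
Put $r_k=1/\eta_k$, $\varepsilon=\delta/T$ and $z_k=\mathrm{Re}\,r_k+i(|\mathrm{Im}\,r_k|+\varepsilon)$.
Order these points by Theorem C with $\varepsilon$ in place of $\delta$, and let $\Delta\lesssim h\log\log h$ be the resulting bound.
For real $\lambda$ we have $|\lambda-r_k|\le|\lambda-z_k|$, and $|r_k|\le|z_k|\le(1+1/T)|r_k|$. Hence
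$$|p_{s,t}(\lambda)|\le e\prod_{k=s+1}^t\Big|1-\frac{\lambda}{z_k}\Big|
\le e^{1+2\Delta}\Big(\prod_{k=1}^T\frac{|\lambda-z_k|}{|r_k|}\Big)^{(t-s)/T}.$$
The last product equals $|\widetilde p(\lambda-i\varepsilon)|$, where $\widetilde p(\mu)=\prod_k(\mu-z_k+i\varepsilon)/|r_k|$ has the same modulus as $p$ on the real line.
Bernstein's inequality for the growth of a polynomial off the interval $[\lambda-\delta,\lambda+\delta]$ gives
$$|\widetilde p(\lambda-i\varepsilon)|\le\big(T^{-1}+\sqrt{1+T^{-2}}\,\big)^T\rho_\delta(\lambda)^T\le e\,\rho_\delta(\lambda)^T .$$
Therefore $G_\delta\le e^{2+2\Delta}$. \qed

\bigskip

The lower bound needs a fact about irregularities of distribution.

\medskip

\noindent{\bf Lemma 1.}
Let $A\ge2$ be an integer and $A/2\le N\le A$. Given at most $2A$ points $(t_j,x_j)\in[0,1)^2$, put
$D(t,x)=\#\{j: t_j\le t,\ x_j\le x\}-Ntx$. Then $\int_0^1\osc_t D(t,x)\,dx\ge c\log A$.

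\medskip

\noindent{\it Proof.}
Choose $n$ with $4A\le2^n<8A$, and put $\beta=N2^{-n}/16\ge1/256$.
If a half-open dyadic rectangle $S$ contains none of the points, its product Haar function $\chi_S$, with values $\pm1$ on $S$, satisfies $\int\chi_SD=-N|S|^2/16$.
For $0\le i\le n$ let $f_i=-\sum\chi_S$, summed over the empty rectangles of shape $2^{-i}\times2^{i-n}$.
At least half of the rectangles of each shape are empty, so $\int f_iD\ge\beta/2$.
For $i_1<\cdots<i_r$, the product $f_{i_1}\cdots f_{i_r}$ is a signed sum of Haar functions of distinct empty rectangles of shape $2^{-i_r}\times2^{i_1-n}$.
Its integral against $D$ is therefore at most $\beta2^{i_1-i_r}$ in absolute value.
The function $\Psi=\prod_i(1+f_i/4)$ is nonnegative, and $\int\Psi(t,x)\,dt=1$ for each $x$. Thus
$$\int_0^1\osc_tD\,dx\ge\iint(\Psi-1)D\ge(n+1)\beta\Big(\frac18-\frac1{16}\sum_{u\ge1}\Big(\frac54\Big)^{u-1}2^{-u}\Big)=\frac{(n+1)\beta}{24}.$$
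This proves the lemma. \qed

\bigskip

\noindent{\bf Proof of Theorem B(ii).}
\emph{The step sizes.} Let $A$ be the largest integer with $A^{5A}\le\log T$, and set
$$H=\tfrac14\log T,\qquad R=A^{2A},\qquad K=H/R,\qquad \ell_a=KA^{2a}\quad(0\le a<A).$$
For large $T$ we have $\log A\ge\frac12\log\log\log T$ and $A^R\le e^K\le e^H$.
To each word $v$ over $\{0,\ldots,A-1\}$ assign a depth $d(v)$ and a point $y_v$ by
$$d(\emptyset)=0,\quad y_\emptyset=\tfrac12,\qquad d(va)=d(v)+\ell_a,\quad y_{va}=y_v+e^{-d(va)}.$$
Grow a tree from the empty word, in which $v$ has the $A$ children $va$ if $d(v)<H$ and is a leaf otherwise.
A leaf $w$ has length $|w|\le R$ and depth $H\le d(w)\le H+H/A^2$.
For each leaf $w$ take $A^{R-|w|}$ steps of size $1/y_w$. Then $n_v=A^{R-|v|}$ of these steps lie below a node $v$.
The remaining $T-A^R$ steps have size $1$.

We test the schedule at the points $\lambda_w=y_w+e^{-d(w)-K}$, one for each leaf.
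If $w$ lies below $v$, then $y_w$ and $\lambda_w$ belong to $[y_v,y_v+2e^{-d(v)-K}]$. In particular, all step sizes are in $[1,2]$.
Define $\langle w,w\rangle=d(w)$. For leaves $w$ below $va$ and $w'$ below $vb$ with $a\ne b$, define
$\langle w,w'\rangle=d(v)+\ell_{\min\{a,b\}}-K$. Distinct $\ell_a$ differ by at least $K$, so the inclusion above yields
\begin{equation}\label{kernel}
-\log|\lambda_w-y_{w'}|=K+\langle w,w'\rangle+O(e^{-K}).
\end{equation}

\emph{Reduction to the tree.} Fix any order, and let $G=G_{1/T}$. Give the step in position $k$ the time $k/T$.
For $\tau\in[0,1)$, let $D_v(\tau)$ be the number of steps below $v$ with time at most $\tau$, minus $\tau n_v$. Put
$$U_w(\tau)=\sum_{w'}\langle w,w'\rangle D_{w'}(\tau),$$
where the sum is over leaves. By (\ref{kernel}), $|\lambda_w-y_{w'}|\ge e^{-2H}$. Also $1-\lambda_w\ge1/4$. Hence
$$\rho_{1/T}(\lambda_w)^T\le(1+e^{2H}/T)^{A^R}(1+4/T)^T|p(\lambda_w)|\le e^5|p(\lambda_w)|.$$
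Apply the definition of $G$ to both $p_{0,k}$ and $p_{k,T}$. It shows that
$$\log|p_{0,k}(\lambda_w)|-\frac kT\log|p(\lambda_w)|=\sum_{w'}D_{w'}(k/T)\,\log\frac{|\lambda_w-y_{w'}|}{y_{w'}(1-\lambda_w)}$$
is at most $\log G+5$ in absolute value.
We have $\sum_{w'}|D_{w'}|\le A^R\le e^K$ and $\log(1-\lambda_w)=-\log2+O(e^{-K})$.
By (\ref{kernel}), the right side is therefore $-U_w(k/T)+O(1)$ plus a term independent of $w$.
Passing from $\lfloor\tau T\rfloor/T$ to $\tau$ changes $U_w$ by at most $2HA^R/T$. Consequently
\begin{equation}\label{reduce}
\max_wU_w(\tau)-\min_wU_w(\tau)\le2\log G+C\qquad\hbox{for all }\tau\in[0,1).
\end{equation}
Write $D_{v,\ge a}=\sum_{b\ge a}D_{vb}$. By the definition of $\langle\cdot,\cdot\rangle$, the function $U_w$ is the sum, over the edges $(v,va)$ of the path to $w$, of
\begin{equation}\label{edge}
X_{v,a}=KD_{va}+\sum_{b=1}^a(\ell_b-\ell_{b-1})D_{v,\ge b}.
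\end{equation}
The coefficients in (\ref{edge}) are positive and add up to $\ell_a$.

\emph{The gain at one node.} Call the intervals $[iA^{k-R},(i+1)A^{k-R})\subseteq[0,1)$ cells of level $k$.
Let $v$ be an internal node with $|v|=k$, and let $W$ be a cell of level $k+1$. It consists of $A$ cells of level $k$.
Let $W^\circ$ be $W$ without the first and last of these, and let $N_W$ count the steps below $v$ with time in $W$.
The average of $N_W$ is at most $A$, so $N_W\le2A$ for at least half of the cells $W$.

Each $D$ in (\ref{edge}) is a nondecreasing count minus a linear function that grows by at most $1$ on a cell of level $k$.
So $X_{v,a}$ can fall by at most $2\ell_a$ across two such cells.
For $a\ge1$, choose times in $W^\circ$ at which $X_{v,a}$ is within $\ell_a$ of its supremum and of its infimum on $W^\circ$.
Let $J^+_{v,W,a}$ be the cell of level $k$ following the one containing the first time, and $J^-_{v,W,a}$ the cell preceding the one containing the second. Both lie in $W$, and
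$$\gamma_a(W):=\inf_{J^+_{v,W,a}}X_{v,a}-\sup_{J^-_{v,W,a}}X_{v,a}\ \ge\ \osc_{W^\circ}X_{v,a}-6\ell_a\ \ge\ -6\ell_a .$$

Suppose that $N_W\le2A$. Then each $D$ in (\ref{edge}), and also $D_{v,\ge0}$, oscillates by at most $3A$ on $W$. Since $\ell_{a-1}=\ell_a/A^2$,
$$\osc_{W^\circ}X_{v,a}\ge\ell_a\big(\tfrac12\osc_{W^\circ}D_{v,\ge a}-1\big).$$
Rescale $W^\circ$ to $[0,1)$. Represent a step below $vb$ with rescaled time $t$ by the point $(t,(A-1-b)/A)$, and apply Lemma 1 with $N=A-2$.
For $A-1-a\le Ax<A-a$, the oscillations of $D(\cdot,x)$ and of $D_{v,\ge a}$ on $W^\circ$ differ by at most $1$.
After dropping $a=0$, we get $\sum_{a\ge1}\osc_{W^\circ}D_{v,\ge a}\ge cA\log A-4A$.
Averaging over all $W$ gives, for large $A$,
\begin{equation}\label{gain}
\mathop{\rm avg}_W\ \sum_{a=1}^{A-1}\frac{\gamma_a(W)}{\ell_a}\ge cA\log A .
\end{equation}

\emph{Adding up the gains.} Put $\pi_a=A^{-2a}$ for $a\ge1$ and $\pi_0=1-\sum_{a\ge1}\pi_a$. Note that $A\sum_{a\ge1}\pi_a\le1$ and that $\pi_a\ell_a=K$ for $a\ge1$.
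Draw $\tau$ uniformly from $[0,1)$. For each sign $\pm$, walk from the root to a leaf $w^\pm$ as follows.
At a node $v$, let $W$ be the cell of level $|v|+1$ containing $\tau$.
For $a\ge1$, move to $va$ with probability $A\pi_a$ if $\tau\in J^\pm_{v,W,a}$, and with probability $0$ otherwise.
With the remaining probability move to $v0$.

Conditionally on reaching $v$, the cell of level $|v|$ containing $\tau$ is uniformly distributed.
This is true at the root. If it holds at $v$, then the move to $va$ has conditional probability $\pi_a$ for every $W$, so it holds at $va$.
In particular, the two walks visit $v$ with the same probability $P(v)$.

Compare the expected edge terms of the two walks, given that they are at $v$.
The moves with $a\ge1$ contribute a difference of at least $\mathop{\rm avg}_W\sum_{a\ge1}\pi_a\gamma_a(W)$.
The move to $v0$ contributes at least $-K\mathop{\rm avg}_W\osc_WD_{v0}\ge-2K$, because on average at most one step below $v0$ has its time in $W$.
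By (\ref{gain}), the total difference is at least $cKA\log A$.
On the other hand, the expected increase in depth at $v$ is $\sum_a\pi_a\ell_a\le KA$, and every leaf has depth at least $H$.
So $KA\sum_vP(v)\ge H$, where the sum is over internal nodes. It follows that
$$\mathbb E\big[U_{w^+}(\tau)-U_{w^-}(\tau)\big]\ge cKA\log A\sum_vP(v)\ge cH\log A .$$
Together with (\ref{reduce}), this gives $\log G\ge c\log T\,\log\log\log T$ for large $T$. \qed

\bigskip

It remains to prove Theorem C. We first describe a general way to draw an order of $T$ points, counted with multiplicity. For a function $g$, write
$$S_k(g)=\sum_{j\le k}g(z_j)-\frac kT\sum_{j\le T}g(z_j).$$
A \emph{splitting tree} is a binary tree of nonempty sets of points. Its root holds all the points, each internal node $v$ is the disjoint union of its children $v'$ and $v''$,
and each leaf consists of copies of one point.
Let $n(v)$ be the number of points in $v$, let $\bar g_v$ be the mean of $g$ over them, and put $c_v(g)=\bar g_{v'}-\bar g_{v''}$.
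Suppose that the internal nodes are partitioned into a list of \emph{classes}, so that the nodes in a class are disjoint and the class of a node comes after that of its parent.
Each class $\mathcal C$ defines a seminorm
$$\|g\|_{\mathcal C}=\min_{a\in\mathbb R}\Big(|a|+\sum_{v\in\mathcal C}|c_v(g)-a|\Big)\le\sum_{v\in\mathcal C}|c_v(g)| .$$

\medskip

\noindent{\bf Lemma 2.}
There is a random order such that, for every $k$ and $g$, we have $S_k(g)=\sum_{\mathcal C}Y_{\mathcal C}$, where the $Y_{\mathcal C}$ are martingale differences with $|Y_{\mathcal C}|\le\|g\|_{\mathcal C}$.
It can be sampled in time polynomial in $T$.

\medskip

\noindent{\it Proof.}
We assign to each node $v$ a set $E_v$ of $n(v)$ positions, starting with $\{1,\ldots,T\}$ at the root and treating the classes in turn.
For a class $\mathcal C$, let $E$ be the union of the $E_v$ with $v\in\mathcal C$. Put $\alpha_v=n(v')/n(v)$, and $u_t=\alpha_v$ for $t\in E_v$.
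Consider the polytope of vectors in $[0,1]^E$ whose sum over each set $E_v\cap[1,k]$ and each set $E\cap[1,k]$ lies between the floor and the ceiling of the corresponding sum of $u$.
These sets form two laminar families, meaning that within each family any two sets are nested or disjoint.
The incidence matrix of a union of two laminar families is totally unimodular \cite[Theorem 41.11]{Schrijver}, so the polytope has integer vertices.
Write $u$ as a convex combination of vertices, which takes polynomial time, and draw a vertex accordingly.
Give the positions of $E_v$ with value $1$ to $v'$ and the others to $v''$. The sizes are right because $\sum_{t\in E_v}u_t=n(v')$ is an integer.

Fix $k$, and put $N_v=|E_v\cap[1,k]|$ and $\epsilon_v=N_{v'}-\alpha_vN_v$.
Given the earlier classes, the $\epsilon_v$ with $v\in\mathcal C$ have mean zero, and $|\epsilon_v|\le1$ and $|\sum_{v\in\mathcal C}\epsilon_v|\le1$.
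Hence $Y_{\mathcal C}=\sum_{v\in\mathcal C}\epsilon_vc_v(g)$ has the stated properties. Summing the identity
$$N_{v'}\bar g_{v'}+N_{v''}\bar g_{v''}-N_v\bar g_v=\epsilon_vc_v(g)$$
over the internal nodes gives $S_k(g)=\sum_{\mathcal C}Y_{\mathcal C}$. \qed

\bigskip

\noindent{\bf Proof of Theorem C.}
\emph{Reduction to a lattice.} If $|z|\ge2T$, then $|\log|1-\lambda/z||\le1/T$. So we may replace every such point by $2Ti$ at a total cost $O(1)$.
Since $\log|1-\lambda/z|=\log|z-\lambda|-\log|z|$, it suffices to bound $S_k(g_\lambda)$ for $\lambda\in[0,1]$, where
$$g_\lambda(z)=-\log_2|z-\lambda|.$$
Dilate the plane by $T/\delta$. This adds a constant to $g_\lambda$, which $S_k$ ignores, and makes all imaginary parts at least $T$.
Rounding $\lambda$ and the coordinates of the points up to integers now costs $O(1)$ in total.
After a horizontal translation we may thus assume that $\lambda$ is an integer in $[0,2^H)$ and that the points have integer coordinates in $[0,2^H)\times[1,2^H)$.
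Here $H$ now denotes an integer with $2\le H\lesssim h$ and $T\le2^H$. Put $m=\lceil\log_2(1+\log_2H)\rceil$. We shall prove that $|S_k(g_\lambda)|\lesssim mH$.

\emph{Boxes and chains.} For a dyadic interval $I\subseteq[0,2^H)$ with $|I|\ge1$, define the \emph{box} $Q(I)=I\times(0,|I|)$.
It is the union of its \emph{top} $I\times[|I|/2,|I|)$ and the two child boxes over the halves of $I$. Boxes with $|I|=1$ contain no points.
We identify a region with the points it contains, and discard empty regions.

A child $Q'$ of $Q$ is \emph{heavy} if $\lfloor\log_2n(Q')\rfloor=\lfloor\log_2n(Q)\rfloor$. A box has at most one heavy child.
So the boxes are partitioned into maximal \emph{chains} $Q_1\supset\cdots\supset Q_\ell$, with $\ell\le H$, in which each $Q_{i+1}$ is the heavy child of $Q_i$.
The \emph{pieces} of depth $i$ of this chain are the top of $Q_i$ and its children that are not heavy.
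There are at most three pieces of each depth, and the pieces of all depths partition $Q_1$.
Each piece is either a top or the first box of another chain.

We build a splitting tree from the largest box downward, by splitting each chain into its pieces and each top into its points.
A split with an empty side is omitted. Classes are listed in the order of construction, and a node forms a class by itself unless we say otherwise.
The construction does not depend on $\lambda$.

\emph{Splitting a chain.} Block $b$ consists of the pieces with depth in $[2^b,2^{b+1})$.
First separate the blocks by repeatedly halving the range of $b$. This takes at most $m$ levels.

Inside block $b$, proceed in stages $r=0,\ldots,b-1$. Stage $r$ starts with $2^r$ sets of pieces, possibly empty, which belong to consecutive ranges of $w=2^{b-r}$ depths.
From each set, first detach a piece with the largest number of points. Then split the rest by halving the range of depths.
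This gives nodes of two types. After the last stage each set has at most three pieces, and we separate them arbitrarily.

Let $i(z)$ be the depth of the piece containing $z$. For a node $v$ of stage $r$, the number $c_v(i)$ lies in $[-w,w]$.
Put $y=\lceil2^{r/3}\rceil$. Divide $[-w,w]$ into $y$ equal parts, and divide the $2^r$ ranges into at most $y$ runs of at most $y^2$ consecutive ranges.
A class consists of the nodes of stage $r$ with the same type, the same run, and $c_v(i)$ in the same part.

Write $\|g\|_{\rm ch}$ for the sum of $\|g\|_{\mathcal C}$ over the classes of the chain. It depends only on the means of $g$ on the pieces.
We claim that for every piece $P$ and every integer $j\ge1$,
\begin{equation}\label{chain}
\|{\bf 1}_P\|_{\rm ch}\lesssim m,\qquad\qquad \|\min\{i,j\}\|_{\rm ch}\lesssim mj .
\end{equation}

For the first bound, $|c_v({\bf 1}_P)|$ is zero unless $v$ contains $P$. In that case it equals $n(P)$ divided by the size of the child containing $P$.
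The levels that separate blocks thus contribute at most $m$.
Suppose that $P$ passes through stages $0,\ldots,r_0-1$ without being detached, with $r_0\le b$ maximal.
At either split of a stage $r<r_0$, the child containing $P$ also contains the pieces detached from its set at stages $r+1,\ldots,r_0-1$.
Each of these has at least $n(P)$ points, so that child has at least $(r_0-r)n(P)$ points.
These stages contribute at most $2\sum_{r<r_0}1/(r_0-r)\lesssim m$, since $b\le\log_2H$. At most two further splits involve $P$.

For the second bound, put $\varphi=\min\{i,j\}$. On each level that separates blocks, the nodes have disjoint ranges of depth, so $\sum_v|c_v(\varphi)|\le j$.
These levels contribute at most $mj$. A block with $2^b\ge j$ contributes nothing, because $\varphi$ is constant on it.
Consider stage $r$ of any other block. If all depths of a run are at least $j$, its classes contribute nothing.
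If they are all at most $j$, then $c_v(\varphi)=c_v(i)$ there, and each of its classes has $\|\varphi\|_{\mathcal C}\le w+2|\mathcal C|w/y$.
At most one run is of neither kind, and it contributes at most $2y^2w$.
The stage has at most $2y^2$ classes and $2^{r+1}\le2y^3$ nodes, so it contributes $O(y^2w)=O(2^{b-r/3})$.
Summing over $r$ and over the blocks with $2^b<j$ gives $O(j)$. This proves (\ref{chain}).

\emph{Splitting a top.} Let $Z$ be the top of $Q(I)$. Halve it by a vertical cut, and then halve each part by a horizontal cut.
This gives four rectangles similar to $Z$, and we repeat until each set consists of copies of one point.
Round $l=0,1,\ldots$ creates at most $3\cdot4^l$ nodes, of two types, with diameter $O(2^{-l}|I|)$.
For such a node let $d_v\in\mathbb R^2$ be the difference between the barycenters of its children, so that $|d_v|\lesssim2^{-l}|I|$.

Put $l'=\lfloor l/3\rfloor$. Sort the nodes of round $l$ by their type, by the rectangle that contains them at the start of round $l'$,
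and by the square containing $d_v$ in a grid of mesh $2^{-l-l'}|I|$. This gives $O(16^{l'})$ groups.
Divide each group into as few classes of at most $2^{l'}$ nodes as possible. Round $l$ then has $O(16^{l'}+4^l2^{-l'})=O(2^{5l/3})$ classes.

Now fix $\lambda$, and write $g=g_\lambda$ and
$$\theta_I=\frac{|I|}{|I|+\dist(\lambda,I)}.$$
On $Z$ we have $|\nabla g|\lesssim\theta_I/|I|$ and $\|\nabla^2g\|\lesssim\theta_I/|I|^2$.
Take a class $\mathcal C$ of round $l$ and a point $z_0$ in its rectangle of round $l'$.
On that rectangle $|\nabla g-\nabla g(z_0)|\lesssim\theta_I2^{-l'}/|I|$. Hence, for $v\in\mathcal C$,
$$c_v(g)=\nabla g(z_0)\cdot d_v+O(\theta_I2^{-l-l'}).$$
These numbers are $O(\theta_I2^{-l})$, they differ from one another by $O(\theta_I2^{-l-l'})$, and there are at most $2^{l'}$ of them.
So $\|g\|_{\mathcal C}\lesssim\theta_I2^{-l}$, and
\begin{equation}\label{top}
\sum_{\mathcal C\ {\rm in}\ Z}\|g\|_{\mathcal C}^2\lesssim\theta_I^2\sum_{l\ge0}2^{5l/3}4^{-l}\lesssim\theta_I^2 .
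\end{equation}

\emph{Summation.} Call $Q(I)$ \emph{near} if $\dist(\lambda,I)<|I|$. The parent of a near box is near, and there are $O(H)$ near boxes.
Call a chain near if its first box is near, and far otherwise.

Consider a far chain with first box $Q(I)$, and let $z_*$ be one of the points in its last box.
A piece $P$ of depth $i$ lies with $z_*$ in $Q_i$, so $|\bar g_P-g(z_*)|\lesssim\theta_I2^{-i}$. The first bound in (\ref{chain}) gives
\begin{equation}\label{far}
\|g\|_{\rm ch}\lesssim m\,\theta_I .
\end{equation}

For near chains, let $\nu(z)$ be the number of near boxes containing $z$.
A point $z$ lies in a near box of side $2^u$, $0\le u\le H$, if $|z-\lambda|<2^u$, and only if $|z-\lambda|<3\cdot2^u$. Therefore
$$g(z)=\nu(z)-H+O(1).$$
Let $Q_1,\ldots,Q_j$ be the near boxes of a near chain.
The near boxes containing a point of a piece $P$ of depth $i$ are the ancestors of $Q_1$, the boxes $Q_1,\ldots,Q_{\min\{i,j\}}$, and some boxes contained in $P$.
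Thus, with a number $\kappa$ that is the same for all pieces of the chain,
$$\bar g_P=\kappa+\min\{i,j\}+e_P,\qquad |e_P|\lesssim1+\psi_P,\qquad \psi_P=\sum_{Q\subseteq P,\ Q\ {\rm near}}\frac{n(Q)}{n(P)}.$$
Here $\psi_P=0$ if $P$ is a top or $i>j$.
If $j<\ell$, we may change $\kappa$ by $O(1)$ so that $\kappa+j=g(z_*)$ for a point $z_*$ of $Q_\ell$.
Since $Q_{j+1}$ is not near, we then have $|e_P|\lesssim2^{j-i}$ for $i>j$. By (\ref{chain}),
$$\|g\|_{\rm ch}\lesssim m\Big(j+\sum_P\psi_P\Big).$$
Sum this over the near chains. The numbers $j$ add up to $O(H)$.
The pieces that contain a given box $Q$ are first boxes of different chains. Their values of $\lfloor\log_2n(P)\rfloor$ are distinct and at least $\lfloor\log_2n(Q)\rfloor$,
so $\sum_{P\supseteq Q}n(Q)/n(P)\le4$. Hence the $\psi_P$ also add up to $O(H)$.
In the decomposition of Lemma 2, the classes of near chains therefore contribute $O(mH)$ to $S_k(g)$ with certainty.

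The other classes belong to tops and far chains. Each dyadic scale contributes $O(1)$ to $\sum_I\theta_I^2$.
By (\ref{top}) and (\ref{far}), these classes satisfy $\sum_{\mathcal C}\|g\|_{\mathcal C}^2\lesssim m^2H$.
Azuma's inequality shows that their contribution exceeds $CmH$ in absolute value with probability at most $2^{-3H}$, if $C$ is large enough.
There are at most $2^{2H}$ pairs $(k,\lambda)$. So with probability at least $1-2^{-H}\ge1-1/T$ we have
$|S_k(g_\lambda)|\lesssim mH\lesssim h\log\log h$ for all of them.
Only nonempty regions enter the construction, so the tree and its classes are found in time polynomial in $T$ and $h$. This proves Theorem C. \qed

\end{document}
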